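\documentclass[11pt]{article}
\usepackage[margin=1.05in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]
\newtheorem{corollary}{Corollary}[section]
\theoremstyle{definition}
\newtheorem{definition}{Definition}[section]
\newtheorem{remark}{Remark}[section]
\newcommand{\R}{\mathbb R}
\newcommand{\E}{\mathbb E}
\newcommand{\F}{\mathcal F}
\newcommand{\G}{\mathcal G}
\newcommand{\cE}{\mathcal E}
\newcommand{\cI}{\mathcal I}
\newcommand{\ind}{\mathbf 1}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator*{\esssup}{ess\,sup}
\DeclareMathOperator*{\essinf}{ess\,inf}

\begin{document}

\title{Drift Control with Merely Integrable Payoffs:\\
an Exact Criterion for Optimal Controls, and the Value\\
of Zero-Sum Games under Isaacs' Condition}
\author{Claude}
\date{Autonomous unpublished manuscript}
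\maketitle

\noindent\textbf{Abstract.}
We consider control problems and zero-sum games, in weak formulation, for a
nondegenerate path-dependent diffusion. The volatility is uncontrolled and
locally Lipschitz, and the action sets are compact. The drift and the running
payoff are continuous in the actions and only locally bounded. The state may
explode and the horizon may be infinite. Let $\kappa_t$ be the diameter of the
set of available drifts, normalized by the volatility. With one player, we prove
that an optimal control exists for every path functional that is integrable
under each control if and only if $\int\kappa_t^2dt$ is finite on all paths,
exploding ones included, outside a locally null set. For continuous
time-homogeneous Markov coefficients and a finite horizon, this means that
$\kappa$ is bounded. Under Isaacs' condition, the same criterion is sufficient
for a saddle-point. Whether or not the criterion holds, a game satisfying
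Isaacs' condition has a value as soon as its expected payoff is defined for
every pair of controls. When this value is finite, the value process solves the
associated backward equation.

\medskip
\noindent AMS 2020 Classification subjects: 93E20, 91A15, 60H10, 49N70, 91A44.

\noindent\emph{Keywords:} Backward stochastic differential equations,
stochastic control, zero-sum stochastic differential games, unbounded drift,
Borel determinacy.

\section{Introduction}

Two players choose controls $u$ and $v$ and steer the system
\begin{equation}\label{state}
dx_t=f(t,x,u_t,v_t)\,dt+\sigma(t,x)\,dW^{u,v}_t
\end{equation}
during its lifetime $\zeta\le\infty$. The first minimizes, and the second
maximizes,
\begin{equation}\label{payoff}
J(u,v)=\E^{u,v}\Big[g(x)+\int_0^\zeta h(t,x,u_t,v_t)\,dt\Big].
\end{equation}
Stochastic control is the case where the second player has a single action.
Optimal controls and saddle-points are usually obtained from a backward
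stochastic differential equation (BSDE) driven by the Hamiltonian. Solving that
equation has required restrictions on the size of the data.

\smallskip\noindent
\textbf{1)} The weak formulation goes back to Bene\v s \cite{Be} for control;
see Elliott and Davis \cite{ED} for games. Hamad\`ene and Lepeltier
\cite{HL1,HL2} introduced the BSDE method, with a bounded drift or bounded
rewards.

\smallskip\noindent
\textbf{2)} Bahlali and El Asri \cite{BE} set out to remove both boundedness
assumptions. They treat $f,g,h$ of linear growth by means of generators growing
like $|z|\sqrt{\ln|z|}$. El Asri, Hamad\`ene and Oufdil \cite{EHO} allow rewards
of polynomial growth in a control-stopping problem with bounded volatility.

\smallskip\noindent
\textbf{3)} For a bounded drift the generator is Lipschitz. The terminal value
may then be taken in the classes $L\exp(\mu\sqrt{2\ln(1+L)})$ under the
reference measure, for suitable $\mu$; see Hu and Tang \cite{HT} and the survey
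\cite{FHT}. For the generator $|z|$, the paper \cite{HT} also characterizes the
existence of a nonnegative solution by the finiteness of the associated control
problem.

\smallskip\noindent
\textbf{4)} In discrete time, Martin \cite{M98} and Maitra and Sudderth
\cite{MS} proved the existence of a value for bounded Borel payoffs. Unbounded
payoffs in discrete time are studied in \cite{BKN,Unb}.

\smallskip
We take up the question behind \cite{BE}: how far can the boundedness
assumptions be relaxed? We keep compact action sets, a nondegenerate
uncontrolled volatility and locally bounded coefficients. We impose no growth
condition, and we assume integrability only under each controlled law
separately. Let $\kappa_t$ be the diameter of the set of values of
$\sigma^{-1}f$ available at time $t$. The answer has three parts.

\begin{itemize}
\item With one player, every integrable payoff admits an optimal control if and
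only if $\int_0^\zeta\kappa_t^2dt<\infty$ outside a locally null set
(Theorem \ref{T1}). Here integrability refers to
$|g|+\int_0^\zeta\max|h|\,dt$, the maximum being over the actions.
\item Under Isaacs' condition, the same criterion gives a saddle-point for every
integrable payoff. If the integral of $\kappa^2$ is only almost surely finite
under each pair of controls, any superlinear moment suffices (Theorem \ref{T2}).
\item Under Isaacs' condition, the game has a value whenever \eqref{payoff} is
never of the form $\infty-\infty$ (Theorem \ref{T3}). The functional $g$ is only
measurable, and it may depend on the behaviour of the path at infinity or at
explosion.
\end{itemize}

For example, on a finite horizon with $|u_t|\le1$, the explosive system
$dx_t=(x_t^3+u_t)dt+dW_t$ has an optimal control for every integrable payoff.
The system $dx_t=u_tx_t\,dt+dW_t$, whose drift has linear growth, does not.

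Several ideas in the proofs are borrowed. The auxiliary game of Section 5 is
modelled on Martin's \cite{M98}, with players who shrink a set in turn as in the
Banach--Mazur game. The use of semicontinuous majorants comes from the theory of
the Perron integral \cite{Sa}. Lemma \ref{onesided} follows the localization
method of Briand and Hu \cite{BH}. Lemma \ref{square} is a lower $2$-estimate in
the sense of Banach lattices \cite{LT}. The link between attained suprema and
uniform integrability is familiar from risk measures \cite{JST}.

Section 2 sets up the problem and Section 3 states the results. Section 4
collects preliminary lemmas. Theorem \ref{T3} is proved in Section 5, and
Theorems \ref{T2} and \ref{T1} in Section 6. Section 7 applies them to concrete
control problems and games.

\section{Assumptions and formulation of the problem}

Fix $x_0\in\R^m$. Let $\Omega$ be the set of continuous paths
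$w:[0,\zeta(w))\to\R^m$, with $w_0=x_0$ and $0<\zeta(w)\le\infty$, which are
unbounded if $\zeta(w)<\infty$. Let $x$ be the coordinate process, sent to a
cemetery state at $\zeta$, and $(\F^0_t)$ its natural filtration. Put
$\|w\|_t=\sup_{s\le t}|w_s|$ and
\[
\tau_n=n\wedge\inf\{t:|x_t-x_0|\ge n\},\qquad n\ge0 .
\]
Then $\tau_n<\zeta$ and $\tau_n\uparrow\zeta$. The space $\Omega$ is the
projective limit of the standard Borel spaces of paths stopped at $\tau_n$. By
Kolmogorov's theorem, every consistent sequence of probabilities on the
$\F^0_{\tau_n}$ has a unique extension to $\F^0_\infty$.

The action sets $A$ and $B$ are compact metric spaces. We assume that there are
constants $c_n\ge1$ such that the following hold.

\begin{enumerate}
\item[\textbf{(H.1)}] The $m\times m$ matrix $\sigma(t,w)$ is predictable and
invertible. For $t\le\tau_n(w)\wedge\tau_n(w')$,
\[
|\sigma(t,w)|+|\sigma^{-1}(t,w)|\le c_n,\qquad
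|\sigma(t,w)-\sigma(t,w')|\le c_n\|w-w'\|_t .
\]
\item[\textbf{(H.2)}] The functions $f(t,w,a,b)\in\R^m$ and $h(t,w,a,b)\in\R$
are predictable in $(t,w)$ and continuous in $(a,b)$, and $|f|+|h|\le c_n$ for
$t\le\tau_n(w)$.
\item[\textbf{(H.3)}] (Isaacs' condition.) With $\beta=\sigma^{-1}f$, for all
$(t,w,z)$,
\[
H(t,w,z):=\min_{a\in A}\max_{b\in B}\,(z\cdot\beta+h)(t,w,a,b)
=\max_{b\in B}\min_{a\in A}\,(z\cdot\beta+h)(t,w,a,b).
\]
\end{enumerate}
We omit $w$ from now on. The measurable maximum theorem gives jointly measurable
predictable selectors $a^*(t,z)$ and $b^*(t,z)$ of the outer minimum and the
outer maximum.

Let $P$ be the law of the solution of $dx_t=\sigma(t,x)dW_t$ up to explosion,
and put $W=\int\sigma^{-1}dx$ on $[0,\zeta)$.

\begin{definition}
A set is \emph{locally null} if it is contained in $\bigcup_nN_n$, where
$N_n\in\F^0_{\tau_n}$ and $P(N_n)=0$.
\end{definition}

We add the locally null sets to $\F^0_{t+}$ and to $\F^0_\infty$, and call the
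results $\F_t$ and $\F$. The expression ``a.s.'', with no measure named, means
outside a locally null set. By (H.1), $\F_0$ is trivial and $W$ has the
martingale representation property on each $[0,\tau_n]$.

A stopping time is \emph{local} if it is at most some $\tau_n$. If $\rho$ is
local, every $P$-null set of $\F_\rho$ is locally null. Statements about local
stopping times apply to any stopping time $\rho$ on the event
$\{\rho<\zeta\}=\bigcup_n\{\rho\le\tau_n\}$. A nondecreasing sequence
$(\theta_n)$ of local stopping times is \emph{exhausting} if, a.s., for each $j$
one has $\theta_n\ge\tau_j$ for all large $n$.

Controls $u$ and $v$ are predictable processes with values in $A$ and $B$. For
$\alpha=(u,v)$ write $\beta^\alpha_t=\beta(t,\alpha_t)$ and
$h^\alpha_t=h(t,\alpha_t)$. Let $P^\alpha$ be the probability on $\F$ whose
density with respect to $P$ on each $\F_{\tau_n}$ is
\[
\exp\Big(\int_0^{\tau_n}\beta^\alpha_t\cdot dW_t
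-\frac12\int_0^{\tau_n}|\beta^\alpha_t|^2dt\Big).
\]
Under $P^\alpha$, the process $W^\alpha=W-\int\beta^\alpha dt$ is a Brownian
motion up to $\zeta$, and \eqref{state} holds. These measures are equivalent on
each $\F_{\tau_n}$, but they may be mutually singular on $\F$.

Let $\alpha\otimes_\rho\alpha'$ denote the pair equal to $\alpha$ up to $\rho$
and to $\alpha'$ afterwards. For a local $\rho$, the formula for the densities
gives the following rules, which allow us to paste countably many controls.
\begin{enumerate}
\item[(L1)] If $\alpha=\alpha'$ up to $\rho$, then $P^\alpha=P^{\alpha'}$ on
$\F_\rho$. If $\alpha=\alpha'$ at all times on $F\in\F$, the two measures agree
on the measurable subsets of $F$.
\item[(L2)] If $\alpha=\alpha'$ after $\rho$ on $F\in\F_\rho$, then
$\E^\alpha[\,\cdot\,|\F_\rho]=\E^{\alpha'}[\,\cdot\,|\F_\rho]$ on $F$.
\item[(L3)] For $X\ge0$, the family $\E^{\alpha'}[X|\F_\rho]$ is directed
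upwards, so that
\[
\E^\alpha\Big[\esssup_{\alpha'}\E^{\alpha'}[X|\F_\rho]\Big]
=\sup_{\alpha'}\E^{\alpha\otimes_\rho\alpha'}[X].
\]
The same holds if a nonnegative running payoff after $\rho$ is added to $X$.
\end{enumerate}
For the second part of (L1), apply the first part to $S\wedge\tau_n$, where
$S=\inf\{t:\int_0^t\ind_{\{\alpha\ne\alpha'\}}ds>0\}$, and let $n\to\infty$.

The terminal payoff is any $\F$-measurable $g:\Omega\to[-\infty,\infty]$. For a
local $\rho$ put
\[
J^\pm_\rho(\alpha)=\E^\alpha\Big[g^\pm+\int_\rho^\zeta(h^\alpha_t)^\pm dt
\,\Big|\,\F_\rho\Big].
\]
The next assumption says only that the game is defined.
\begin{enumerate}
\item[\textbf{(H.4)}] For each $\alpha$, at least one of $J^+_0(\alpha)$ and
$J^-_0(\alpha)$ is finite.
\end{enumerate}
Under (H.4) we set $J_\rho=J^+_\rho-J^-_\rho$, $J=J_0$, and
\[
\overline V_\rho=\essinf_u\esssup_vJ_\rho(u,v),\qquad
\underline V_\rho=\esssup_v\essinf_uJ_\rho(u,v).
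\]
Always $\underline V_\rho\le\overline V_\rho$. A problem \emph{has horizon $T$}
if $f$ and $h$ vanish for $t>T$ and $g$ is $\F_T$-measurable.

\section{The main results}

Define
\[
\kappa_t=\max_{a,a',b,b'}|\beta(t,a,b)-\beta(t,a',b')|,\qquad
\Lambda_t=\int_0^t\kappa_s^2\,ds,\qquad
\Xi=|g|+\int_0^\zeta\max_{a,b}|h(t,a,b)|\,dt .
\]
Our criterion is the following finite energy condition.
\begin{enumerate}
\item[\textbf{(E)}] The set $\{\Lambda_\zeta=\infty\}$ is locally null.
\end{enumerate}

\begin{theorem}\label{T1}
Let $B$ be a single point, and let $\sigma$ and $f$ satisfy (H.1) and (H.2). The
following statements are equivalent.
\begin{enumerate}
\item[(a)] Condition (E) holds.
\item[(b)] An optimal control exists for all $g$ and $h$ such that $h$ satisfies
(H.2) and $\E^u[\Xi]<\infty$ for every $u$.
\item[(c)] An optimal control exists for $h=0$ and every real-valued $g$ with
$\sup_u\E^u|g|\le1$.
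\end{enumerate}
If $f$ vanishes for $t>T$, the equivalence remains true with (b) and (c)
restricted to problems with horizon $T$.
\end{theorem}

\begin{definition}
A \emph{solution of the BSDE} is a pair $(Y,Z)$ on $[0,\zeta)$, with $Y$
continuous and adapted, $Z$ predictable and $\int_0^{\tau_n}|Z_t|^2dt<\infty$
a.s.\ for all $n$, such that
\begin{equation}\label{bsde}
dY_t=-H(t,Z_t)\,dt+Z_t\cdot dW_t .
\end{equation}
Its \emph{feedback controls} are $u^*_t=a^*(t,Z_t)$ and $v^*_t=b^*(t,Z_t)$.
\end{definition}

\begin{theorem}\label{T2}
Assume (H.1)--(H.3) and one of the following conditions.
\begin{enumerate}
\item[(i)] Condition (E) holds, and $\E^\alpha[\Xi]<\infty$ for every $\alpha$.
\item[(ii)] There is a nondecreasing $\Phi\ge0$ with $\Phi(r)/r\to\infty$ as
$r\to\infty$ such that, for every $\alpha$, $P^\alpha(\Lambda_\zeta<\infty)=1$
and $\E^\alpha[\Phi(\Xi)]<\infty$.
\end{enumerate}
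Then the BSDE has a unique solution such that
\begin{equation}\label{terminal}
Y_{\theta_n}\to g\ \text{ in }L^1(P^\alpha)\quad
\text{for every $\alpha$ and every exhausting $(\theta_n)$.}
\end{equation}
Its feedback controls form a saddle-point: $J(u^*,v)\le Y_0\le J(u,v^*)$ for all
$u$ and $v$.
\end{theorem}

When (E) fails, Theorem \ref{T1} shows that optimal play may be impossible. The
value exists nonetheless.

\begin{theorem}\label{T3}
Assume (H.1)--(H.4). Then
\[
\inf_u\sup_vJ(u,v)=\sup_v\inf_uJ(u,v)\quad\text{in }[-\infty,\infty].
\]
If this value is finite, the BSDE has a solution such that
$Y_\rho=\overline V_\rho=\underline V_\rho$ for every local stopping time $\rho$.
\end{theorem}

\begin{remark}
Adding an uncontrolled term to $f$ does not affect (E). By Lemma \ref{chain}
below, (E) holds if and only if $\Lambda_\zeta<\infty$ almost surely under every
probability that is absolutely continuous with respect to $P$ on each
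$\F_{\tau_n}$. Such a probability may be carried by exploding paths even when no
control causes explosion. This is why (E) is stronger than the condition on
$\Lambda_\zeta$ in (ii).
\end{remark}

\section{Proofs: preliminary lemmas}

Assumptions (H.1)--(H.3) are in force in Sections 4--6. If \eqref{bsde} holds on
some interval, then on that interval
\begin{equation}\label{verif}
dY_t+h^\alpha_tdt=\big(Z_t\cdot\beta^\alpha_t+h^\alpha_t-H(t,Z_t)\big)dt
+Z_t\cdot dW^\alpha_t .
\end{equation}
The drift on the right is nonpositive if $\alpha=(u^*,v)$ and nonnegative if
$\alpha=(u,v^*)$.

Up to a local stopping time, $H$ is uniformly Lipschitz in $z$ and $H(t,0)$ is
bounded. The Pardoux--Peng theorem \cite{PP}, the comparison theorem and
\eqref{verif} therefore give the following classical result \cite{HL1}.

\begin{lemma}\label{bounded}
Let $\rho\le\rho'$ be local stopping times and let $\xi$ be bounded and
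$\F_{\rho'}$-measurable. On $[0,\rho']$, equation \eqref{bsde} has a unique
solution with $Y$ bounded, $Z$ square integrable and $Y_{\rho'}=\xi$. The map
$\cE_{\rho,\rho'}(\xi):=Y_\rho$ is nondecreasing and commutes with the addition
of constants. For all $u$ and $v$,
\[
\E^{u^*,v}\Big[\xi+\int_\rho^{\rho'}h^{u^*,v}_tdt\,\Big|\,\F_\rho\Big]
\le\cE_{\rho,\rho'}(\xi)\le
\E^{u,v^*}\Big[\xi+\int_\rho^{\rho'}h^{u,v^*}_tdt\,\Big|\,\F_\rho\Big].
\]
\end{lemma}

\begin{lemma}\label{onesided}
Let $\rho\le\rho'$ be local stopping times, $C\in\F_\rho$ and $y\in\R$. Let
$\psi$ be $\F_{\rho'}$-measurable and bounded below, possibly taking the value
$+\infty$. Let $Y^k$ be the solution with terminal value $\psi\wedge k$, and
suppose that $Y^k_\rho\le y$ on $C$ for all $k\ge0$. Then, a.s.\ on $C$, we have
$\psi<\infty$, and $Y^k$ converges uniformly on $[\rho,\rho']$ to the first
component of a solution $(Y,Z)$ of \eqref{bsde}. For every $v$ and every
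stopping time $\eta\in[\rho,\rho']$,
\[
\E^{u^*,v}\Big[\psi+\int_\eta^{\rho'}h^{u^*,v}_tdt\,\Big|\,\F_\eta\Big]
\le Y_\eta\quad\text{on }C .
\]
\end{lemma}

\begin{proof}
For $l>k$, linearization shows that $Y^l-Y^k\ge0$ is a martingale on
$[\rho,\rho']$ under a probability $Q$ which equals $P$ on $\F_\rho$ and whose
Girsanov kernel is bounded independently of $k$ and $l$. Let
$F=C\cap\{\sup_{[\rho,\rho']}(Y^l-Y^k)>\delta\}$. By the inequalities of
Cauchy--Schwarz and Doob,
\[
P(F)^2\le c\,Q(F)\le\frac c\delta\,\E\big[\ind_C(Y^l_\rho-Y^k_\rho)\big].
\]
The right side tends to $0$ as $k,l\to\infty$. Since $(Y^k)$ is monotone, it
converges uniformly, a.s.\ on $C$, to a finite continuous process $Y$. In
particular $\psi=Y_{\rho'}<\infty$ on $C$.

For $j>y$ let $\rho_j=\rho'\wedge\inf\{t\ge\rho:Y_t\ge j\}$ on $C$, and
$\rho_j=\rho$ off $C$. The processes $\ind_CY^k$ are bounded on $[\rho,\rho_j]$,
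uniformly in $k$. By the $L^2$ stability of Lipschitz BSDEs, $Z^k$ converges on
this interval, and the limit satisfies \eqref{bsde}. On $C$ we have
$\rho_j=\rho'$ for large $j$, which defines $Z$. By \eqref{verif}, the process
$\ind_C(Y+\int_\rho^\cdot h^{u^*,v}dt)$ is a local supermartingale under
$P^{u^*,v}$. It is bounded below, so it is a supermartingale.
\end{proof}

The next lemma turns finiteness under each control into a uniform bound. We
write
\[
\|X\|_*=\sup_\alpha\E^\alpha|X| .
\]

\begin{lemma}\label{uniform}
Under (H.4), one of $\sup_\alpha J^+_0(\alpha)$ and $\sup_\alpha J^-_0(\alpha)$
is finite. Also, any random variable $X$ with $\E^\alpha|X|<\infty$ for every
$\alpha$ satisfies $\|X\|_*<\infty$.
\end{lemma}

\begin{proof}
For $i=0,1$ let $R^i(\alpha)=\E^\alpha[g_i+\int_0^\zeta h_i(t,\alpha_t)dt]$,
where $g_i,h_i\ge0$. Suppose that $R^0$ and $R^1$ are both unbounded. It is
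enough to find one pair $\alpha$ for which both are infinite.

Fix a pair $\alpha_0$. For $k\ge1$ let $i(k)$ be the parity of $k$, and put
$p_k=2^{-k-2}$. Choose $\alpha_k$, $s_k>0$ and a bounded variable $X_k$ such that
\[
0\le X_k\le g_{i(k)}+\int_{s_k\wedge\tau_1}^\zeta h_{i(k)}(t,\alpha_{k,t})\,dt,
\qquad \E^{\alpha_k}[X_k]>4^k .
\]
For $\delta>0$ the $\sigma$-field $\F_{\delta\wedge\tau_1}$ is atomless, so it
contains an event $F^\delta$ with $P(F^\delta)=p_k$. As $\delta\downarrow0$, the
densities on this $\sigma$-field tend to $1$ in $L^1$. Since $\F_0$ is trivial,
conditional expectations given it tend to expectations. Hence, for bounded $X$
and any $\alpha,\alpha'$,
\[
\E^{\alpha'\otimes_{\delta\wedge\tau_1}\alpha}[X\ind_{F^\delta}]
\longrightarrow p_k\,\E^\alpha[X].
\]
We can thus choose inductively decreasing numbers $\delta_k\le s_k$ and events
$F_k\in\F_{\rho_k}$, where $\rho_k=\delta_k\wedge\tau_1$, such that the pairs
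$\alpha'_k=\alpha_0\otimes_{\rho_k}\alpha_k$ satisfy
\[
q_k:=\E^{\alpha'_k}[X_k\ind_{F_k}]>p_k4^k,\qquad
\E^{\alpha'_j}[X_j\ind_{F_j}\ind_{F_k}]\le2p_kq_j\quad(j<k).
\]
The events $F'_k=F_k\setminus\bigcup_{l>k}F_l\in\F_{\rho_k}$ are disjoint. Let
$\alpha$ equal $\alpha_k$ after $\rho_k$ on $F'_k$, and $\alpha_0$ otherwise. On
$F'_k$ we have $\alpha=\alpha'_k$ at all times. By (L1),
\[
R^{i(k)}(\alpha)\ge\E^{\alpha'_k}[X_k\ind_{F'_k}]
\ge q_k\Big(1-2\sum_{l>k}p_l\Big)\ge2^{k-3}.
\]
This holds for every $k$, so $R^0(\alpha)=R^1(\alpha)=\infty$.
\end{proof}

\begin{lemma}\label{localize}
Suppose that $K:=\sup_\alpha J^-_0(\alpha)<\infty$. There are an exhausting
sequence $(\theta_n)$ with $\theta_0=0$ and constants $m_n$ such that
\begin{equation}\label{mn}
J^-_{\theta_n}(\alpha)\le m_n\quad\text{a.s., for all $n$ and $\alpha$.}
\end{equation}
\end{lemma}

\begin{proof}
Consider the problem in which a single maximizer chooses $(a,b)$ and receives the
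running payoff $h^-$. Isaacs' condition is then trivial. Let
$\psi_n=\esssup_\alpha J^-_{\tau_n}(\alpha)$. By (L3),
$\E^\alpha[\psi_n+\int_0^{\tau_n}(h^\alpha_t)^-dt]\le K$ for every $\alpha$.
Lemmas \ref{bounded} and \ref{onesided}, applied to this problem, give a
continuous process $M^n$ on $[0,\tau_n]$ with $M^n_0\le K$ and
$J^-_\eta(\alpha)\le M^n_\eta$ for all $\alpha$ and all stopping times
$\eta\le\tau_n$.

Choose increasing constants $m_n>K$ with $P(\sup M^n\ge m_n)\le2^{-n}$. Put
$\rho_n=\tau_n\wedge\inf\{t:M^n_t\ge m_n\}$ and $\theta_n=\max_{k\le n}\rho_k$.
Then \eqref{mn} holds, because $M^k_{\rho_k}\le m_k$. For $n\ge j$, the event
$\{\theta_n<\tau_j\}$ belongs to $\F_{\tau_j}$ and has probability at most
$2^{-n}$. Hence $(\theta_n)$ is exhausting.
\end{proof}

\section{Estimate between the upper and the lower value}

We use two published results.

\smallskip\noindent
\emph{Borel determinacy} (Martin \cite{M75}; see \cite[Theorem 20.5]{Ke}). Two
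players alternately choose elements of an arbitrary set, according to rules which
always leave a legal move. Give this set the discrete topology and the set of
infinite plays the product topology. If the set of plays won by the first player
is Borel, then one of the players has a winning strategy.

\smallskip\noindent
\emph{The Vitali--Carath\'eodory theorem} \cite[Chapter III]{Sa}. Let $\nu$ be a
Borel probability on a compact metric space, and let $G$ be an extended real
$\nu$-integrable function. For each $\eps>0$ there is a lower semicontinuous
$\phi$, bounded below, with $\phi\ge G$ everywhere and
$\int\phi\,d\nu\le\int G\,d\nu+\eps$.

\begin{lemma}\label{key}
Assume (H.4), and let $(\theta_n)$ be an exhausting sequence satisfying
\eqref{mn}. Then $\overline V_{\theta_n}\le\underline V_{\theta_n}$ a.s.\ for
every $n$.
\end{lemma}

\begin{proof}
After shifting the indices it suffices to treat $n=0$. Suppose that, for some
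real $y_0$, the event
\[
D_0=\{\underline V_{\theta_0}<y_0<\overline V_{\theta_0}\}
\]
has positive probability. We derive a contradiction.

\smallskip\noindent
\emph{Step 1: an auxiliary game.} Put $\G_n=\F_{\theta_n}$ and
$\cE_n=\cE_{\theta_n,\theta_{n+1}}$. The $\G_n$ generate $\F$, so $g$ is
measurable with respect to countably many events of $\bigcup_n\G_n$. Inserting
copies of $\Omega$ where needed, we list these events as $E_n\in\G_n$, $n\ge1$.
Then
\[
g=G(\mathbf e),\qquad \mathbf e=(\ind_{E_n})_{n\ge1},
\]
for a Borel function $G:\{0,1\}^{\mathbb N}\to[-\infty,\infty]$.

Round $n\ge0$ starts from a position $(D_n,y_n)$, where $D_n\in\G_n$,
$P(D_n)>0$ and $y_n\in\R$.
\begin{itemize}
\item Player I chooses $C_n\in\G_n$ with $C_n\subset D_n$ and $P(C_n)>0$,
together with a $\G_{n+1}$-measurable variable $\xi_n$ taking finitely many
values, such that $\cE_n(\xi_n)\ge y_n$ a.s.\ on $C_n$.
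\item Player II chooses $D_{n+1}\in\G_{n+1}$ with $D_{n+1}\subset C_n$ and
$P(D_{n+1})>0$, on which $\xi_n$ and $\ind_{E_{n+1}}$ are constant. These
constants are called $y_{n+1}$ and $e_{n+1}$.
\end{itemize}
Legal moves always exist. With $e=(e_n)$, Player I wins if
\begin{equation}\label{win}
y_n\le-m_n\text{ for some }n,\quad\text{or}\quad\liminf_ny_n=-\infty,
\quad\text{or}\quad\liminf_ny_n<G(e).
\end{equation}
The sequences $(y_n)$ and $e$ depend continuously on the play. So \eqref{win}
defines a Borel set, and one player has a winning strategy.

This strategy need not be measurable in any sense, and we extract a countable
tree from it. A node $C$ of level $n$ will be an event of $\G_n$ with positive
probability. It carries a partial play which follows the strategy and reaches a
position $(D_n,y_n)$ with $C\subset D_n$; we write $y(C)=y_n$. Its children are
countably many disjoint subsets of $C$ which cover it a.s., and their partial
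plays extend that of $C$. Thus \emph{every} infinite branch $(C_n)$ determines a
play following the strategy, even if $\bigcap_nC_n$ is empty. On $C_n$, the first
$n$ coordinates of $\mathbf e$ are $e_1,\dots,e_n$.

\smallskip\noindent
\emph{Step 2: Player I has a winning strategy.} The nodes are sets played by
Player I, and the root is his first set $C_0$. Suppose that the play of a node
$C$ of level $n$ ends with his move $(C,\xi)$. Every $\G_{n+1}$-measurable subset
of $C$ with positive probability contains a legal reply of Player II, and hence
contains the set $C'$ with which the strategy answers that reply. A maximal
disjoint family of such sets $C'$ is therefore countable and covers $C$ a.s.
These are the children of $C$, and $\xi=y(C')$ on $C'$.

On $C$, during $(\theta_n,\theta_{n+1}]$, let $v$ be the control $v^*$ which
Lemma \ref{bounded} associates with $\xi$. Elsewhere let $v$ be a fixed action.
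Fix $u$ and write $h_t=h^{u,v}_t$. For every node $C$ of level $n$,
\begin{equation}\label{sub}
\E^{u,v}\Big[\sum_{C'}y(C')\ind_{C'}+\int_{\theta_n}^{\theta_{n+1}}h_tdt
\,\Big|\,\G_n\Big]\ge y(C)\quad\text{on }C,
\end{equation}
where the sum is over the children of $C$.

We claim that $J_{\theta_0}(u,v)\ge y_0$ on $C_0$. If not, let $Q$ be $P^{u,v}$
conditioned on $C_0\cap\{J_{\theta_0}(u,v)<y_0\}$. By \eqref{mn}, $g$ and
$\int_{\theta_0}^\zeta|h_t|dt$ are $Q$-integrable. Put $\tilde h=h$ up to
$\theta_N$ and $\tilde h=h^+$ afterwards. For a large $N$ and a suitable lower
semicontinuous $\phi\ge G$, bounded below,
\[
\E^Q\Big[\phi(\mathbf e)+\int_{\theta_0}^\zeta\tilde h_tdt\Big]<y_0 .
\]
For a node $C$ of level $n$ define
\[
d(C)=\E^Q\Big[\ind_C\Big(y(C)-\phi(\mathbf e)
-\int_{\theta_n}^\zeta\tilde h_tdt\Big)\Big].
\]
Then $d(C_0)>0$. By \eqref{sub} and $\tilde h\ge h$, we have
$d(C)\le\sum_{C'}d(C')$, and the series converges absolutely. So there is a
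branch $(C_n)$ with $d(C_n)>0$ for all $n$. Along it, \eqref{mn} gives
$y_n>-m_n$. For $n\ge N$ the integral in $d(C_n)$ is nonnegative, and hence
\[
y_n>\E^Q[\phi(\mathbf e)\,|\,C_n]\ge
\inf\{\phi(e'):e'_j=e_j\text{ for }j\le n\}.
\]
By lower semicontinuity, $\liminf_ny_n\ge\phi(e)$. As $\phi(e)\ge G(e)$ and
$\phi(e)>-\infty$, this play violates \eqref{win}, which proves the claim. Since
$u$ is arbitrary, $\underline V_{\theta_0}\ge y_0$ on $C_0\subset D_0$. This is a
contradiction.

\smallskip\noindent
\emph{Step 3: Player II has a winning strategy.} Fix $\eps>0$ and take $D_0$ as
the root. Let $C$ be a node of level $n$ whose play ends at $(D,y)$. Let
$\mathcal R$ be the set of positions $(D',y')$ which the strategy produces in
reply to all the legal moves of Player I. Since the strategy wins,
$y'>-m_{n+1}$ for each of them. Put
\[
\psi=\essinf_{(D',y')\in\mathcal R}
\big(y'\ind_{D'}+\infty\,\ind_{\Omega\setminus D'}\big)\ \ge-m_{n+1}.
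\]
We show that $\cE_n(\psi\wedge k)\le y$ on $D$ for every $k$. Otherwise there is
$\delta>0$ such that $\tilde C=D\cap\{\cE_n(\psi\wedge k)\ge y+2\delta\}$ has
positive probability. Choose a $\G_{n+1}$-measurable $\xi$ with finitely many
values and $\psi\wedge k-2\delta\le\xi\le\psi\wedge k-\delta$. The move
$(\tilde C,\xi)$ is legal. The reply $(D',y')$ satisfies $\psi\le y'=\xi<\psi$
a.s.\ on $D'$, which is impossible.

Lemma \ref{onesided} now shows that $\psi<\infty$ on $C$, and it provides a
control $u^*$. Let $u=u^*$ on $C$ during $(\theta_n,\theta_{n+1}]$. The essential
infimum $\psi$ is the infimum along a sequence $(D^j,y^j)$ in $\mathcal R$. Split
$C$ according to the first $j$ such that $w\in D^j$ and
$y^j\le\psi(w)+\eps2^{-n-1}$. The pieces of positive probability are the children
of $C$, and the $j$-th piece carries a play leading to $(D^j,y^j)$. This defines
the tree and the control $u$, which we complete by a fixed action. Fix $v$ and
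write $h_t=h^{u,v}_t$. Then
\begin{equation}\label{super}
\E^{u,v}\Big[\sum_{C'}y(C')\ind_{C'}+\int_{\theta_n}^{\theta_{n+1}}h_tdt
\,\Big|\,\G_n\Big]\le y(C)+\eps2^{-n-1}\quad\text{on }C.
\end{equation}
The sum is bounded below, so it is integrable.

We claim that $J_{\theta_0}(u,v)\le y_0+2\eps$ on $D_0$. If not, let $Q$ be
$P^{u,v}$ conditioned on the part of $D_0$ where this fails. Put $\tilde h=h$ up
to $\theta_N$ and $\tilde h=-h^-$ afterwards. By \eqref{mn}, monotone convergence
and the Vitali--Carath\'eodory theorem, there are $N$, $k$ and an upper
semicontinuous $\phi\le G\wedge k$ such that
$\E^Q[\phi(\mathbf e)+\int_{\theta_0}^\zeta\tilde h_tdt]>y_0+2\eps$. Define
\[
d(C)=\E^Q\Big[\ind_C\Big(\phi(\mathbf e)+\int_{\theta_n}^\zeta\tilde h_tdt
-y(C)-\eps-\eps2^{-n}\Big)\Big].
\]
Again $d(D_0)>0$, and $d(C)\le\sum_{C'}d(C')$ by \eqref{super}. Along a branch on
which $d>0$, we have for $n\ge N$
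\[
y_n+\eps<\sup\{\phi(e'):e'_j=e_j\text{ for }j\le n\}.
\]
Hence $\limsup_ny_n\le\phi(e)-\eps\le G(e)\wedge k-\eps$. So \eqref{win} holds
for a play which follows the winning strategy of Player II, and this proves the
claim. Since $v$ and $\eps$ are arbitrary, $\overline V_{\theta_0}\le y_0$ on
$D_0$. This is again a contradiction.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T3}]
Exchanging the players and changing the signs of $g$ and $h$ preserves the
assumptions and the conclusions. By Lemma \ref{uniform}, we may therefore assume
that $\sup_\alpha J^-_0(\alpha)<\infty$. Take $(\theta_n)$ from Lemma
\ref{localize}. By Lemma \ref{key},
\[
V_n:=\overline V_{\theta_n}=\underline V_{\theta_n}\ge-m_n .
\]
For $n=0$ this is the first assertion.

Suppose that $V_0$ is finite, and fix $n$, $k$ and $\eps>0$. Essential suprema
and infima are reached along sequences. By pasting we thus find $u'$ and $v'$
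such that, for all $u$ and $v$,
\[
J_{\theta_n}(u',v)\le V_n+\eps,\qquad J_{\theta_n}(u,v')\ge V_n\wedge k-\eps .
\]
Let the maximizer use the control of Lemma \ref{bounded} up to $\theta_n$ and
$v'$ afterwards. Letting $\eps\to0$, we get
$\underline V_\rho\ge\cE_{\rho,\theta_n}(V_n\wedge k)$ for every stopping time
$\rho\le\theta_n$. The case $\rho=0$ shows that Lemma \ref{onesided} applies on
$[0,\theta_n]$, with $\psi=V_n$ and $y=V_0$. It gives a solution $(Y^n,Z^n)$ with
$Y^n_\rho\le\underline V_\rho$. If the minimizer uses its feedback control up to
$\theta_n$ and $u'$ afterwards, we get $\overline V_\rho\le Y^n_\rho+\eps$.

Hence $Y^n_\rho=\overline V_\rho=\underline V_\rho$ for $\rho\le\theta_n$. The
solutions $(Y^n,Z^n)$ are therefore consistent, and they define $(Y,Z)$ on
$[0,\zeta)$. For any local $\rho$ the equality holds on each event
$\{\rho\le\theta_n\}$, and so it holds a.s.
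\end{proof}

\section{Estimate between several controls}

Let $T_n=\inf\{t<\zeta:\Lambda_t\ge n\}$, with $\inf\emptyset=\infty$. Thus
$T_0=0$ and $\{\Lambda_\zeta=\infty\}=\bigcap_n\{T_n<\infty\}$. The main estimate
says that, while the energy is bounded, a single control can collect a
substantial part of many disjoint payoffs.

\begin{lemma}\label{square}
Let $X\ge0$ satisfy $\|X\|_*<\infty$. If the events $C_j\in\F_{T_n}$ are
disjoint, then
\begin{equation}\label{sq}
\sum_j\|X\ind_{C_j}\|_*^2\le e^n\,\|X\|_*^2 .
\end{equation}
Consequently, if $D_k\in\F_{T_n}$ decrease to an event which is null under every
$P^\alpha$, then $\|X\ind_{D_k}\|_*\to0$.
\end{lemma}

\begin{proof}
Take pairs $\alpha_1,\dots,\alpha_N$. After $T_n$, replace each of them by the
pair which equals $\alpha_i$ on $C_i$, $i\le N$, and a fixed action elsewhere. By
(L1) this does not change $\E^{\alpha_j}[X\ind_{C_j}]$. We may thus assume that
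all the $\alpha_j$ coincide after $T_n$.

For $k,\delta>0$ let $X_j=(X\wedge k)\ind_{C_j}+\delta$ and
$Y^j_t=\E^{\alpha_j}[X_j|\F_t]$. On $[0,\zeta)$ write
$dY^j=Z^j\cdot dW^{\alpha_j}$, and put
\[
U=\Big(\sum_j(Y^j)^2\Big)^{1/2},\quad \lambda_j=\frac{Y^j}U,\quad
\bar Z=\sum_j\lambda_jZ^j,\quad
R=\Big(\sum_j|Z^j-\lambda_j\bar Z|^2\Big)^{1/2}.
\]
Since $\sum_j\lambda_j^2=1$, we have $R^2=\sum_j|Z^j|^2-|\bar Z|^2$. At each
time, let $\alpha$ equal the first $\alpha_j$ which maximizes
$\bar Z\cdot\beta^{\alpha_j}$. By It\^o's formula, the drift of $U$ under
$P^\alpha$ is
\[
\sum_j\lambda_j^2\,\bar Z\cdot(\beta^\alpha-\beta^{\alpha_j})
+\sum_j\lambda_j(Z^j-\lambda_j\bar Z)\cdot(\beta^\alpha-\beta^{\alpha_j})
+\frac{R^2}{2U}.
\]
The first sum is nonnegative. The second is at least
$-\kappa_tR\,\ind_{\{t\le T_n\}}$. The drift is therefore at least
$-\frac12\kappa_t^2U\ind_{\{t\le T_n\}}$, and $e^{\Lambda_{t\wedge T_n}/2}U_t$ is
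a bounded $P^\alpha$-submartingale on each $[0,\tau_i]$.

The density of $P^\alpha$ with respect to $P^{\alpha_j}$ on $\F_{\tau_i}$ has
second moment at most $e^n$. So $P^\alpha\ll P^{\alpha_j}$ on $\F$, and
$Y^j_{\tau_i}\to X_j$ $P^\alpha$-a.s. It follows that
\[
\Big(\sum_j\big(\E^{\alpha_j}[X_j]\big)^2\Big)^{1/2}
\le e^{n/2}\,\E^\alpha\Big[\Big(\sum_jX_j^2\Big)^{1/2}\Big]
\le e^{n/2}\big(\|X\|_*+\delta\sqrt N\big).
\]
Let $\delta\to0$ and $k\to\infty$, take the supremum over the $\alpha_j$, and let
$N\to\infty$. This gives \eqref{sq}.

If $\|X\ind_{D_k}\|_*>c>0$ for all $k$, monotone convergence gives
$k_1<k_2<\cdots$ with $\|X\ind_{D_{k_j}\setminus D_{k_{j+1}}}\|_*>c$ for all $j$.
This contradicts \eqref{sq}.
\end{proof}

\begin{definition}
A \emph{chain} consists of nondecreasing stopping times $\rho_n$ and decreasing
events $F_n\in\F_{\rho_n}$, with $\rho_0=0$ and $F_0=\Omega$, such that
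\[
F_n\subset\{\rho_n<\zeta,\ \Lambda_{\rho_n}\ge n\},\qquad
P(F_{n+1}|\F_{\rho_n})>0\ \text{ a.s.\ on }F_n .
\]
\end{definition}

\begin{lemma}\label{chain}
(a) Let $\cI\subset\F$ be stable under finite unions and measurable subsets.
Suppose that $\cI$ contains the locally null sets and the sets $\{T_n=\infty\}$,
and that each $\cI\cap\F_{T_n}$ is stable under countable unions. If
$\Omega\notin\cI$, there is a chain with $\rho_n=T_n$.

(b) If (E) fails, there is a chain with $\rho_n=T_n$.

(c) If there is a chain, then $Q(\Lambda_\zeta=\infty)=1$ for some probability
$Q$ which is absolutely continuous with respect to $P$ on each $\F_{\tau_j}$. In
particular (E) fails.
\end{lemma}

\begin{proof}
(a) Among the subsets of $\{T_n<\infty\}$ which belong to $\cI\cap\F_{T_n}$,
choose one of maximal $P$-probability. Let $F_n$ be its complement in
$\{T_n<\infty\}$. Then $\Omega\setminus F_n\in\cI$, and every subset of $F_n$ in
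$\cI\cap\F_{T_n}$ is $P$-null. Since $\Omega\notin\cI$ and $\F_0$ is trivial, we
may take $F_0=\Omega$. Let $C=F_n\cap\{P(F_{n+1}|\F_{T_n})=0\}$. The set
$C\cap F_{n+1}$ is locally null, and $C\setminus F_{n+1}\in\cI$. So $C\in\cI$,
and hence $P(C)=0$. The events $F_0\cap\dots\cap F_n$ form a chain.

(b) Apply (a) to the family of events whose intersection with
$\{\Lambda_\zeta=\infty\}$ is locally null.

(c) Let $Q_n$ be the probability with density
$\prod_{k<n}\ind_{F_{k+1}}/P(F_{k+1}|\F_{\rho_k})$ with respect to $P$. It is
carried by $F_n$, and $Q_{n'}=Q_n$ on $\F_{\rho_n}$ for $n'\ge n$. The variable
$\Lambda_{\tau_j}$ is bounded, so $\tau_j<\rho_n$ on $F_n$ for large $n$. The
restriction of $Q_n$ to $\F_{\tau_j}$ is therefore eventually independent of $n$.
These restrictions are consistent and define $Q$. For each $n$,
\[
Q(\Lambda_{\tau_j}\ge n)\ge Q_n(F_n\cap\{\rho_n\le\tau_j\})\longrightarrow1
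\qquad(j\to\infty).
\]
So $Q(\Lambda_\zeta=\infty)=1$, whereas $Q$ vanishes on locally null sets.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T2}]
\emph{Step 1: uniform integrability.} By Lemma \ref{uniform},
$\|\Xi\|_*<\infty$. We show that
\begin{equation}\label{ui}
\omega_k:=\|\Xi\,\ind_{\{\Xi>k\}}\|_*\longrightarrow0 .
\end{equation}
In case (ii), the same lemma gives $\|\Phi(\Xi)\|_*<\infty$, and \eqref{ui}
follows. In case (i), let $\cI$ be the family of events $C$ such that
$\|\Xi\ind_{C\cap\{\Xi>k\}}\|_*\to0$. It is stable under finite unions and
measurable subsets, and it contains the locally null sets. The events
$\{T_n=\infty,\ \Xi>k\}$ belong to $\F_{T_n}$, so Lemma \ref{square} gives
$\{T_n=\infty\}\in\cI$. If $C=\bigcup_jC_j$ with $C_j\in\cI\cap\F_{T_n}$, the
same lemma gives $\|\Xi\ind_{C\setminus(C_1\cup\dots\cup C_N)}\|_*\to0$, so that
$C\in\cI$. By (E) and Lemma \ref{chain}(a),(c), we have $\Omega\in\cI$. This is
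\eqref{ui}.

\smallskip\noindent
\emph{Step 2: late changes of control have little effect.} Fix $\alpha$ and an
exhausting sequence $(\theta_n)$. In both cases
$P^\alpha(\Lambda_\zeta<\infty)=1$. We claim that
\[
\Delta_n:=\sup_{\alpha'}\sup_{F\in\F}
\big|P^{\alpha\otimes_{\theta_n}\alpha'}(F)-P^\alpha(F)\big|\longrightarrow0 .
\]
Let $S$ be the first time at which $\Lambda-\Lambda_{\theta_n}$ reaches
$\delta>0$. Let $\alpha''$ equal $\alpha'$ on $(\theta_n,S]$ and $\alpha$
elsewhere. The density of $P^{\alpha''}$ with respect to $P^\alpha$ has second
moment at most $e^\delta$. So these two measures differ by at most
$\sqrt{e^\delta-1}$ on any event. By (L1), $P^{\alpha''}$ and
$P^{\alpha\otimes_{\theta_n}\alpha'}$ differ by at most $P^{\alpha''}(S<\zeta)$.
Hence
\[
\Delta_n\le2\sqrt{e^\delta-1}
+P^\alpha(\Lambda_\zeta-\Lambda_{\theta_n}\ge\delta),
\]
and the claim follows.

\smallskip\noindent
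\emph{Step 3: the terminal condition.} Since $|J|\le\|\Xi\|_*$, Theorem \ref{T3}
gives a solution $(Y,Z)$ whose first component is the value process. Fix $k$ and
put
\[
g_n=\E^\alpha[g\ind_{\{|g|\le k\}}|\F_{\theta_n}],\qquad
X_n=|g-g_n|+\int_{\theta_n}^\zeta\max_{a,b}|h(t,a,b)|\,dt .
\]
Then $|Y_{\theta_n}-g_n|\le\esssup_{\alpha'}\E^{\alpha'}[X_n|\F_{\theta_n}]$.
Also $X_n\le\Xi+k$, so $X_n\le X_n\wedge2k+2\Xi\ind_{\{\Xi>k\}}$. By (L3),
\[
\E^\alpha|Y_{\theta_n}-g_n|\le\E^\alpha[X_n]+2k\Delta_n+2\omega_k .
\]
By martingale convergence, $\limsup_n\E^\alpha[X_n]\le\omega_k$. Therefore
$\limsup_n\E^\alpha|Y_{\theta_n}-g|\le4\omega_k$, and \eqref{terminal} follows
from \eqref{ui}.

\smallskip\noindent
\emph{Step 4: verification and uniqueness.} Let $(Y,Z)$ be any solution
satisfying \eqref{terminal}. The times
$\theta_n=\tau_n\wedge\inf\{t:\int_0^t|Z_s|^2ds\ge n\}$ are exhausting. For a
local $\rho$, integrate \eqref{verif} from $\rho\wedge\theta_n$ to $\theta_n$,
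take conditional expectations and let $n\to\infty$. This gives
\[
J_\rho(u^*,v)\le Y_\rho\le J_\rho(u,v^*)\quad\text{for all }u,v .
\]
So $(u^*,v^*)$ is a saddle-point and $Y$ is the value process. This determines
$Y$, and hence $Z$.
\end{proof}

It remains to prove that (E) is necessary. For the rest of this section $B$ is a
single point. We show that a large amount of energy lets the controller choose
between two payoffs, without being able to collect both. The energy may be
available only on an event of very small probability, and this probability itself
depends on the control. To handle this, we divide time into a part used for
reaching the event and a part used for making the choice.

\begin{lemma}\label{choice}
Let $(T_n,F_n)$ be a chain, and let $n\ge0$ and $L\ge4$ be integers. There are
controls $u^0,u^1$ and finite nonnegative $\F_{T_{n+L}}$-measurable variables
$X^0,X^1$, vanishing off $F_{n+L}$ and with $X^0X^1=0$, such that a.s.\ on $F_n$
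\[
\E^u[X^0+X^1|\F_{T_n}]\le1\ \text{ for every }u,\qquad
\E^{u^i}[X^i|\F_{T_n}]\ge1-\frac{65}L\ \text{ for }i=0,1.
\]
\end{lemma}

\begin{proof}
\emph{Localization.} On $F_n$ we have $P(F_{n+L}|\F_{T_n})>0$. So $F_n$ splits,
a.s., into countably many events $C\in\F_{T_n}$ with the following property. For
some $j\ge1$, the event $F=C\cap F_{n+L}\cap\{T_{n+L}\le\tau_j\}$ satisfies
\[
P(F|\F_{T_n})\ge1/j\quad\text{and}\quad T_n\le\tau_j\qquad\text{on }C .
\]
By pasting, it suffices to work on one such $C$. Put $\rho=T_n\wedge\tau_j$ and
$\rho'=T_{n+L}\wedge\tau_j$. Then $\Lambda_{\rho'}-\Lambda_\rho\le L$, with
equality on $F$.

Let $p_t=P(F|\F_t)$ for $t\in[\rho,\rho']$, so that $p_{\rho'}=\ind_F$. Before
$p$ vanishes, write $dp_t=p_t\gamma_t\cdot dW_t$ and
$\Gamma_t=\int_\rho^t|\gamma_s|^2ds$. The process $p$ can reach $0$ only when
$\Gamma$ becomes infinite. Put
\[
c=\ln j+\tfrac12\,j\,c_j^4,\qquad
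\eta=\rho'\wedge\inf\{t\ge\rho:\Gamma_t\ge cL\}.
\]
Then $p_\eta>0$. On $\{\Gamma_\eta<cL\}$ we have $\eta=\rho'$, and $F$ occurs.
Integrals without limits are taken over $(\rho,\eta]$.

\smallskip\noindent
\emph{Dividing time.} There is a predictable set $\Sigma$ such that
\begin{equation}\label{split}
\int\ind_\Sigma|\gamma|^2dt\ge\frac14\int|\gamma|^2dt,\qquad
\int\ind_{\Sigma^c}\kappa^2dt\ge\frac12\int\kappa^2dt-1 .
\end{equation}
To construct it, put the times where $\kappa=0$ in $\Sigma$, and those where
$\kappa>0$ and $\gamma=0$ in $\Sigma^c$. Every other time belongs to exactly one
set $\Sigma_l=\{2^l\kappa^2\le|\gamma|^2<2^{l+1}\kappa^2\}$, $l\in\mathbb Z$.
Choose $\delta_l>0$ with $\sum_l\delta_l=1$. A time $t\in\Sigma_l$ is put in
$\Sigma$ exactly when the integer part of
$\delta_l^{-1}\int_\rho^t\ind_{\Sigma_l}\kappa^2ds$ is even. Then $\Sigma$
receives at least half of $\int\ind_{\Sigma_l}\kappa^2dt$, and hence at least a
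quarter of $\int\ind_{\Sigma_l}|\gamma|^2dt$. Its complement receives at least
half of $\int\ind_{\Sigma_l}\kappa^2dt$, minus $\delta_l$. Summing over $l$ gives
\eqref{split}.

\smallskip\noindent
\emph{The payoffs.} Let $z=8\gamma\ind_\Sigma$. Choose predictable actions
$\hat a$, $a^0$, $a^1$ such that $\hat a_t$ maximizes $z_t\cdot\beta(t,\cdot)$
and $\vartheta=\beta^{a^1}-\beta^{a^0}$ has length $\kappa$. Let $u^i=\hat a$ on
$\Sigma$ and $u^i=a^i$ on $\Sigma^c$. Define
\[
S=\exp\Big(\int z\cdot(dW-\beta^{\hat a}dt)-\frac12\int|z|^2dt\Big),\qquad
D=\int\ind_{\Sigma^c}\,\vartheta\cdot
\Big(dW-\frac{\beta^{a^0}+\beta^{a^1}}2\,dt\Big),
\]
\[
X^0=S\,\ind_{F\cap\{D\le0\}},\qquad X^1=S\,\ind_{F\cap\{D>0\}} .
\]
For every $u$ we have $S\le\exp(\int z\cdot dW^u-\frac12\int|z|^2dt)$. This
proves the first inequality of the lemma.

For $u=u^i$ there is equality in this bound on $S$, and $\int|z|^2dt$ is bounded.
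With $S=1$ off $C$, the measure $Q^i=S\cdot P^{u^i}$ is therefore a probability
which equals $P^{u^i}$ on $\F_\rho$. Under it,
$dW^i=dW-(\beta^{u^i}+z)dt$ is a Brownian increment on $(\rho,\eta]$. By
\eqref{split}, the inequality $2\gamma\cdot\beta\ge-|\gamma|^2-|\beta|^2$ and the
bound $\int|\beta^{u^i}|^2dt\le jc_j^4$,
\[
0\ge\ln p_\eta=\ln p_\rho+\int\gamma\cdot dW^i
+\int\gamma\cdot(\beta^{u^i}+z)\,dt-\frac12\Gamma_\eta
\ge-c+\int\gamma\cdot dW^i+\Gamma_\eta .
\]
Thus $\E^{Q^i}[\Gamma_\eta|\F_\rho]\le c$, and
$Q^i(\Gamma_\eta\ge cL\,|\,\F_\rho)\le1/L$. Moreover
\[
D=\int\ind_{\Sigma^c}\vartheta\cdot dW^i
+\frac{2i-1}2\int\ind_{\Sigma^c}\kappa^2dt .
\]
The first term has conditional second moment at most $L$. On
$\{\Gamma_\eta<cL\}$, the second has absolute value at least $L/4-1/2\ge L/8$, by
\eqref{split}. By Chebyshev's inequality, the conditional probability that
$\Gamma_\eta<cL$ and $(2i-1)D\le0$ is at most $64/L$. Adding the two error
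probabilities gives the second inequality of the lemma.
\end{proof}

\begin{proof}[Proof of Theorem \ref{T1}]
With one player (H.3) is automatic, so (a) implies (b) by Theorem \ref{T2}.
Clearly (b) implies (c). Suppose that (E) fails, and take a chain $(T_n,F_n)$
from Lemma \ref{chain}(b). Put $L_k=65\cdot4^{k+1}$, $n_0=0$ and
$n_{k+1}=n_k+L_k$. Let $X^i_k$ and $u^i_k$ be given by Lemma \ref{choice} for
$(n_k,L_k)$. Take $h=0$ and
\[
\Pi_0=1,\qquad\Pi_k=X^0_0X^0_1\cdots X^0_{k-1},\qquad
g=-\sum_{k\ge0}(1-2^{-k})\,\Pi_kX^1_k .
\]
At most one term of the series is nonzero, so $g$ is real-valued. If $f$ vanishes
after $T$, then $T_n\le T$ on $F_n$, and $g$ is $\F_T$-measurable.

For a control $u$, put $r_k=\E^u[\Pi_k]$ and $\mu_k=\E^u[\Pi_kX^1_k]$. The
variable $\Pi_k$ is $\F_{T_{n_k}}$-measurable and vanishes off $F_{n_k}$. Hence
$r_{k+1}+\mu_k\le r_k$, and $\sum_{j\ge k}\mu_j\le r_k$. In particular
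$\E^u|g|\le r_0=1$.

Suppose that $u$ is optimal, and let $s_k=\sum_{j\ge k}(1-2^{-j})\mu_j$. Then
$s_k\to0$. Fix $l\ge k$ and modify $u$ after $T_{n_k}$ as follows: use $u^0_j$ on
$(T_{n_j},T_{n_{j+1}}]$ for $k\le j<l$, and $u^1_l$ afterwards. This does not
change $\mu_j$ for $j<k$. By optimality,
\[
s_k\ge(1-2^{-l})\,r_k\prod_{j=k}^l(1-4^{-j-1}).
\]
Letting $l\to\infty$ gives $s_k\ge r_k(1-4^{-k}/3)$. On the other hand,
\[
s_k\le(1-2^{-k})(r_k-r_{k+1})+r_{k+1}=r_k-2^{-k}(r_k-r_{k+1}).
\]
Together these yield $r_{k+1}\ge r_k(1-2^{-k}/3)$, so $\inf_kr_k>0$. But then
$s_k\ge\frac23r_k$ cannot tend to $0$. Hence no control is optimal, and (c)
fails.
\end{proof}

\section{Application to stochastic control and games}

\subsection{Stochastic control of diffusions}

Consider on $[0,T]$, where $0<T<\infty$, the system
$dx_t=f(x_t,u_t)dt+\sigma(x_t)dW^u_t$. Here $f$ is continuous, and $\sigma$ is
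locally Lipschitz and invertible. Put
\[
k(y)=\max_{a,a'\in A}\big|\sigma^{-1}(y)\big(f(y,a)-f(y,a')\big)\big|,
\qquad y\in\R^m .
\]

\begin{corollary}\label{markov}
The function $k$ is bounded if and only if every problem for this system with
horizon $T$, with $h$ as in (H.2) and with $\E^u[\Xi]<\infty$ for all $u$, has an
optimal control.
\end{corollary}

\begin{proof}
If $k$ is bounded, so is $\Lambda_\zeta$, and (E) holds. Suppose that $k$ is
unbounded. Put $t_n=T(1-2^{-n})$, and choose an open ball $O_n$ on which
$k^2\ge2/(t_{n+1}-t_n)$. Let $F_0=\Omega$. Let $F_{n+1}$ be the part of $F_n$ on
which $\zeta>t_{n+1}$ and $x$ stays in $O_n$ during the second half of
$[t_n,t_{n+1}]$. A nondegenerate diffusion stays uniformly close to any given
continuous path from its starting point with positive probability (the
Stroock--Varadhan support theorem). By the Markov property, $(t_n,F_n)$ is
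therefore a chain. So (E) fails by Lemma \ref{chain}(c), and Theorem \ref{T1}
applies.
\end{proof}

This proves the assertions about the two examples in the introduction. The second
example also shows that $\Phi$ cannot be taken linear in Theorem \ref{T2}(ii),
even when $\sigma=1$ and the drift has linear growth.

\subsection{Stochastic zero-sum differential games}

\begin{corollary}\label{linear}
Assume (H.1)--(H.3), and let the game have horizon $T<\infty$. Suppose that
$|\sigma|+|f|\le c(1+\|w\|_t)$ for $t\le T$, and that
$|g|+|h|\le c(1+\|w\|_T^p)$ on $\{\zeta>T\}$, for some $c$ and $p$. Then the game
has a saddle-point.
\end{corollary}

\begin{proof}
The inequalities of Burkholder--Davis--Gundy and Gronwall bound every moment of
$\|x\|_{T\wedge\tau_n}$ under $P^\alpha$, uniformly in $n$. Hence $\zeta>T$ and
$\Lambda_\zeta<\infty$ hold $P^\alpha$-a.s., and $\E^\alpha[\Xi^2]<\infty$. Apply
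Theorem \ref{T2}(ii).
\end{proof}

This contains the existence statements for optimal controls and saddle-points in
\cite{BE}. It does not use the bound $\E[\exp(q\|x\|_T^2)]<\infty$ invoked there,
which can fail when $\sigma$ is unbounded.

\begin{corollary}\label{relaxed}
Assume only (H.1) and (H.2). If $h\ge0$ and $g$ is measurable and bounded below,
the game has a value in relaxed controls.
\end{corollary}

\begin{proof}
Replace $A$ and $B$ by the compact spaces of probability measures on them, and
extend $f$ and $h$ bilinearly. Then (H.2) is preserved, (H.3) holds by the
minimax theorem, and (H.4) is immediate. Apply Theorem \ref{T3}.
\end{proof}

\begin{remark}
In Corollary \ref{relaxed}, $g$ may be the explosion time or the indicator of any
measurable set of paths. It may also be
$\limsup_{t\to\infty}t^{-1}\int_0^tr(x_s)ds$ on $\{\zeta=\infty\}$, for a Borel
function $r\ge0$, with any nonnegative payoff at explosion. No stability
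condition of the kind used in \cite{ABK} is needed. In this last example the
upper limit is inside the expectation, and $r$ does not depend on the actions.
Long-run averages of action-dependent rewards are not covered by our results, and
neither is control of the volatility.
\end{remark}

\end{document}
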